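\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\setlist[enumerate]{label={\normalfont\textbf{\roman*})}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bet}{\bm{\eta}}
\newcommand{\bxi}{\bm{\xi}}

\title{On sharp noise limits for prescribed-time algorithms\\ with an absolute deadline}
\author{Claude}
\date{Autonomous unpublished manuscript}

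\begin{document}
\maketitle

\begin{abstract}
A prescribed-time algorithm has an absolute deadline if its error vanishes at the same instant $T$, no matter when before $T$ the measurement noise stops. Memoryless controllers for integrator chains with this property are known to diverge under some arbitrarily small noise. This note determines how much noise can be tolerated by arbitrary causal algorithms with an absolute deadline. For a chain of $n\ge2$ integrators with a bounded disturbance and a nonincreasing noise bound $\rho$, the state can be kept bounded if and only if $\rho(t)=O((T-t)^{n-1})$. It can be brought to zero if and only if $\rho(t)=o((T-t)^{n-1})$. More generally, an integral test decides which nondecreasing growth rates can be guaranteed. We also prove divergence for underactuated nonlinear plants with locally Lipschitz drift whose input matrix is constant in suitable coordinates. These include smooth strict-feedback and strict-feedforward systems. For differentiators, we compute the optimal worst-case error at the deadline exactly.
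\end{abstract}

\section{Introduction}

Prescribed-time algorithms drive a control or estimation error to zero by a time $T$ that the designer chooses. Many of them use time-varying gains that are singular at $T$, as in the controllers of \citet{Song2017} and the observers of \citet{Holloway2019}. Such designs converge from every initial state, and the controllers also reject bounded matched disturbances of unknown size. Without noise, the need for large gains has been quantified by \citet{Shakouri2022} and \citet{AbdelAal2026}.

The effect of measurement noise is less well understood. \citet[Remarks 18 and 20]{Chitour2019} described how it is amplified by feedback based on time-varying homogeneity. \citet{Aldana2023} then identified a general cause, which they named an \emph{absolute deadline}. Their main theorem concerns a chain of $n\ge2$ integrators under memoryless feedback with an absolute deadline. It states that, for each constant $\bar\eta>0$, some noise bounded by $\bar\eta$ makes the state unbounded. They proved a similar result for differentiators in output-injection form, and proposed nonlinear and strict-feedforward plants as further work. To our knowledge, these remain the strongest general results on the subject; see the review by \citet{Bingol2026}. On the positive side, particular designs tolerate structured measurement disturbances \citep{Steeves2022} or vanishing multiplicative stochastic noise \citep{Li2024}. These works leave open whether filtering or other uses of memory can help, how accurate a sensor must become, and how fast the error has to grow.

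In this note, we answer these questions for algorithms with an absolute deadline. The algorithms may be arbitrary causal ones, and the noise bound may be any nonincreasing function of time. For integrator chains, Theorem~\ref{thm:chain} gives a necessary and sufficient condition for a given nondecreasing growth rate to be achievable. Theorem~\ref{thm:nonlinear} proves divergence for underactuated nonlinear plants whose input matrix can be made constant by a change of coordinates. Theorem~\ref{thm:diff} gives the exact optimal error of differentiators. We also show that linear feedback diverges almost surely under Brownian noise, and that a differentiator with an absolute deadline can be uniformly Lyapunov stable.

Three ideas are taken from \citet{Aldana2023}: offsetting the measured position, absorbing a piecewise linear noise into the error of a differentiator, and concatenating such noises. Comparing indistinguishable signals is standard in lower bounds for differentiation \citep{Levant1998,Seeber2023}. The main additional difficulty is that a controller may postpone its reaction until a shrinking noise bound has revealed the offset. We handle this by a covering argument, similar in spirit to the locking sequences of \citet{Blum1975}, and by estimating the measure of the initial states that escape.

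\medskip\noindent\textbf{Notation:}
Vectors and matrices are in boldface, $\e_j$ is the $j$-th unit vector, and $\|\cdot\|$ is the Euclidean norm. The closed ball of radius $R$ about the origin is $\mathcal B_R$. We write $\tau=T-t$. Limits and the symbols $O$, $o$ refer to $t\to T^-$ unless stated otherwise. For signals defined almost everywhere, upper limits are essential ones. ``Piecewise'' means finitely many pieces on each compact subinterval of $[0,T)$. We use $1/0=\infty$ and $1/\infty=0$.

\section{Preliminaries and definitions}

We consider plants of the form
\begin{equation}\label{eq:plant}
\dot\x=\f(t,\x)+\B(\x)\uu,\qquad \y=\x+\bet,\qquad t\in[0,T),
\end{equation}
with state $\x\in\RR^n$, input $\uu\in\RR^m$, measurement $\y$, and bounded measurable noise $\bet$. An \emph{envelope} is a nonincreasing function $\rho:[0,T)\to(0,\infty)$. A noise is \emph{within $\rho$} if $\|\bet(t)\|\le\rho(t)$ for all $t$. The main example of \eqref{eq:plant} is the perturbed integrator chain
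\begin{equation}\label{eq:chain}
\dot x_j=x_{j+1}\quad(j=1,\dots,n),\qquad x_{n+1}:=u+d(t),
\end{equation}
with $n\ge2$ and locally integrable $d$. We also write it as $\dot\x=\A\x+\e_n(u+d)$.

We describe a controller only by what it can do in response to its measurements. A \emph{record} of length $s\in[0,T)$ is a pair $P=(\y,\uu)$ of functions on $[0,s)$, with $\y$ bounded and measurable and $\uu$ integrable. We write $Q\succeq P$ if $Q$ extends $P$.

\begin{defn}[Controller]
A \emph{controller} is a set of records that contains the empty record and is closed under restriction to shorter intervals. A \emph{solution} on $[0,s]$ consists of a record $(\y,\uu)$ of the controller, of length $s$, and a plant trajectory $\x$ with input $\uu$. Its noise is $\bet=\y-\x$. A solution on $[0,T)$ is a triple $(\x,\y,\uu)$ whose restrictions to all $[0,s]$, $s<T$, are solutions.
\end{defn}

\begin{defn}[Absolute deadline]\label{def:deadline}
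A controller has an \emph{absolute deadline} at $T$ if every solution on an interval $[0,s]$, $0\le s<T$, can be continued to a solution on $[0,T)$ with $\bet=\mathbf 0$ on $[s,T)$ and $\x(t)\to\mathbf 0$.
\end{defn}

Every causal map from $\y$ to $\uu$ defines a controller, so dynamic, adaptive, delayed, sampled and hybrid laws are included. For a memoryless law $u=v(t,\y)$, take the records for which $u(t)$ lies, for almost every $t$, in the Filippov regularization of $v(t,\cdot)$ at $\y(t)$. The definition of \citet{Aldana2023} asks that noise-free solutions, starting at any time and state, tend to zero at $T$. Since these solutions are understood to exist up to $T$, it implies Definition~\ref{def:deadline}. Fixed-time convergence alone does not imply Definition~\ref{def:deadline}, because the convergence time may be counted from the instant at which the noise stops.

Our negative results produce a noise together with a solution. When closed-loop solutions are unique, it is the solution for that noise. The controllers in our positive results all have unique solutions.

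For differentiation, let $\z$ satisfy $\dot\z=\A\z+\e_nd$ with $n\ge2$ and bounded $d$, and let $y=z_1+\eta_1$. A \emph{differentiator} is a map $y\mapsto\hat\z$ such that $\hat\z(t)$ depends only on $y|_{[0,t]}$. Its error is $\x=\z-\hat\z$. By a \emph{spline} we mean a continuous, piecewise polynomial function whose pieces have degree less than $n$.

\begin{defn}[Absolute deadline of a differentiator]\label{def:diff}
Given $d$, a differentiator has an \emph{absolute deadline} at $T$ if it is defined for every $\z(0)$ and every spline noise $\eta_1$, and $\x(t)\to\mathbf 0$ whenever such a noise vanishes near $T$.
\end{defn}

This covers the error systems studied by \citet{Aldana2023},
\begin{equation}\label{eq:injection}
\dot\x=\A\x+\e_nd+\bm\phi(t,x_1+\eta_1),
\end{equation}
when their noise-free solutions are unique and tend to zero from every time and state. Indeed, on an interval where $\eta_1$ is a polynomial $\pi$ of degree less than $n$, the function $\x+(\pi,\dot\pi,\dots,\pi^{(n-1)})^T$ solves the noise-free equation.

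\section{Robustness and performance limitations}

All proofs not given in the text are in the Appendix.

\subsection{Controllers for integrator chains}

The main theorem compares the noise envelope $\rho$ with a desired bound $g$ on the growth of $x_i$. The case $i=n+1$ concerns the input.

\begin{thm}\label{thm:chain}
Consider \eqref{eq:chain}. Let $i\in\{2,\dots,n+1\}$, let $\rho$ be an envelope, and let $g:[0,T)\to(0,\infty)$ be continuous and nondecreasing. Define
\begin{equation}\label{eq:Gamma}
\Gamma(t)=\int_t^T\frac{(T-s)^{i-2}}{(i-2)!}\,g(s)\,ds\in(0,\infty],
\qquad
\Lambda=\limsup_{t\to T^-}\frac{\rho(t)}{\Gamma(t)}\in[0,\infty].
\end{equation}
\begin{enumerate}
\item Fix $d$, a controller with an absolute deadline at $T$, and $x_2(0),\dots,x_n(0)$. For almost every $x_1(0)$, there are a piecewise constant noise $\bet=\eta_1\e_1$ within $\rho$ and a corresponding solution such that
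\begin{equation}\label{eq:lower}
\limsup_{t\to T^-}\frac{|x_i(t)|}{g(t)}\ge\Lambda .
\end{equation}
There are at most countably many exceptional values of $x_1(0)$ if $\rho/\Gamma\to\Lambda$, and none if $\inf\rho>0$.
\item There is a controller, depending only on $n,i,T,g$ and sampling $\y$ at the times $T(1-2^{-k})$, that has an absolute deadline for every bounded $d$. If $\Lambda<\infty$, it achieves $x_i=O(g)$ for every bounded $d$, every initial state and every noise within $\rho$.
\item There are constants $\kappa_1,\dots,\kappa_n$ such that the memoryless law
\begin{equation}\label{eq:linear}
u=-\sum_{j=1}^n\kappa_j\,\tau^{j-n-1}y_j
\end{equation}
has an absolute deadline for every bounded $d$. For such $d$ and $0\le\alpha\le n$, the bound $\bet=O(\tau^\alpha)$ implies $x_j=O(\tau^{\alpha+1-j})$ for $j=1,\dots,n+1$. For $\alpha<n$, the same holds with $o$ in place of $O$.
\end{enumerate}
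\end{thm}

The feedback \eqref{eq:linear} and its analysis by time scaling are known \citep{Chitour2019}. Item iii) is included to show that the first three thresholds below are attained without memory. Say that a property \emph{can be guaranteed} if some controller with an absolute deadline achieves it for all initial states and all noises within $\rho$.

\begin{cor}\label{cor:thresholds}
For \eqref{eq:chain} with bounded $d$:
\begin{enumerate}
\item a bounded state can be guaranteed if and only if $\rho=O(\tau^{n-1})$;
\item $\x(t)\to\mathbf 0$ can be guaranteed if and only if $\rho=o(\tau^{n-1})$;
\item a bounded input can be guaranteed if and only if $\rho=O(\tau^{n})$;
\item for $i$ and $g$ as in Theorem~\ref{thm:chain}, $x_i=O(g)$ can be guaranteed if and only if $\rho=O(\Gamma)$. For constant $\rho$, this means $\int_0^T(T-t)^{i-2}g(t)\,dt=\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
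For $g\equiv1$ we have $\Gamma=\tau^{i-1}/(i-1)!$. Necessity in i)--iii) follows from Theorem~\ref{thm:chain}-i) with $i=n$ or $i=n+1$. Sufficiency follows from Theorem~\ref{thm:chain}-iii). Item iv) combines Theorem~\ref{thm:chain}-i) and ii).
\end{proof}

\begin{rem}
The divergence result of \citet[Theorem 1-i)]{Aldana2023} is the special case of Theorem~\ref{thm:chain}-i) with memoryless feedback, constant $\rho$ and $g\equiv1$. For constant $\rho$, the critical growth is more delicate than the power $\tau^{1-i}$ that scaling suggests. For instance, $x_2=O(1/(\tau\ln(1/\tau)))$ can be guaranteed, whereas $x_2=O(1/(\tau\ln^2(1/\tau)))$ cannot.
\end{rem}

\begin{rem}
The exceptional set in item i) can be nonempty; see Section~\ref{sec:examples}. The upper limit in \eqref{eq:lower} cannot be replaced by a lower limit, because the controller of item ii) keeps the state bounded at the sampling times under every bounded noise. We do not claim that the constant in \eqref{eq:lower} is optimal when $0<\Lambda<\infty$.
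\end{rem}

\subsection{Controllers for nonlinear plants}

For \eqref{eq:plant}, a shifted trajectory is in general no longer a trajectory. The following assumption is a sufficient substitute.

\begin{assum}\label{ass:plant}
The function $\f$ is measurable in $t$. On every ball, it is bounded and Lipschitz in $\x$, uniformly in $t\in[0,T)$. There is a $C^2$ diffeomorphism $\bm\Psi$ from $\RR^n$ onto an open subset of $\RR^n$ such that $D\bm\Psi(\x)\B(\x)$ equals a constant matrix $\B_0$.
\end{assum}

We say that the plant has \emph{an output of relative degree at least $r\ge2$} if there are $C^1$ functions $h_1,\dots,h_{r-1}:\RR^n\to\RR$ that vanish at $\mathbf 0$ and satisfy
\begin{equation}\label{eq:reldeg}
\nabla h_1(\mathbf 0)\ne\mathbf 0,\qquad
\nabla h_j^T\B\equiv\mathbf 0\quad(j\le r-1),\qquad
\nabla h_j^T\f\equiv h_{j+1}\quad(j\le r-2).
\end{equation}
If $\operatorname{rank}\B_0<n$, this always holds with $r=2$. It suffices to take $h_1=\mathbf c^T(\bm\Psi-\bm\Psi(\mathbf 0))$ with $\mathbf c\ne\mathbf 0$ and $\mathbf c^T\B_0=\mathbf 0$.

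\begin{thm}\label{thm:nonlinear}
Let Assumption~\ref{ass:plant} hold.
\begin{enumerate}
\item Suppose that $\operatorname{rank}\B_0<n$ and that a controller has an absolute deadline at $T$. For every initial state and every $\bar\eta>0$, there are a piecewise continuous noise with $\|\bet\|\le\bar\eta$ and $\bet(t)\to\mathbf 0$, and a corresponding solution with $\limsup\|\x(t)\|=\infty$.
\item Suppose also that the plant has an output of relative degree at least $r$, and that the envelope $\rho$ is not $O(\tau^{r-1})$. For almost every initial state, there are a piecewise continuous noise within $\rho$ and a corresponding solution with $\limsup\|\x(t)\|=\infty$.
\item If instead $\B$ is constant and has rank $n$, there is a memoryless controller with an absolute deadline for which every solution with $\|\bet\|\le1$ is bounded.
\end{enumerate}
\end{thm}

\begin{rem}
Items i) and ii) apply to the following smooth plants with $n\ge2$.

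\emph{Strict-feedback systems}, $\dot x_j=f_j(x_1,\dots,x_j)+b_j(x_1,\dots,x_j)x_{j+1}$ with $x_{n+1}=u+d$, bounded $d$, $f_j(\mathbf 0)=0$ and $b_n$ nowhere zero. Here $\bm\Psi$ replaces $x_n$ by $\int_0^{x_n}d\sigma/b_n(x_1,\dots,x_{n-1},\sigma)$. The output $h_1=x_1$ gives $r=n$.

\emph{Strict-feedforward systems}, $\dot x_j=f_j(x_{j+1},\dots,x_n)+b_j(x_{j+1},\dots,x_n)u$ for $j<n$, with $\dot x_n=u$. The input vector field is triangular and hence complete. Let $\bm\Psi^{-1}(\bm\zeta)$ be the point reached by following it for time $\zeta_n$ from $(\zeta_1,\dots,\zeta_{n-1},0)$. Then $\B_0=\e_n$, and one can take $r=2$.

\emph{Mechanical systems} with positive definite inertia matrix $\mathbf M(\q)$ and a constant force input matrix. Here $\bm\Psi=(\q,\mathbf M(\q)\dot\q)$ and $r=2$.
\end{rem}

\begin{rem}
Item ii) is sharp for every controllable linear plant $\dot\x=\mathbf F\x+\B\uu$ with controllability index $\nu\ge2$: a bounded state can be guaranteed if and only if $\rho=O(\tau^{\nu-1})$. For necessity, take $h_j=\mathbf c^T\mathbf F^{j-1}\x$ with $\mathbf c\ne\mathbf 0$ orthogonal to the columns of $\B,\dots,\mathbf F^{\nu-2}\B$. For sufficiency, pass to the Brunovsk\'y form, which consists of chains of length at most $\nu$. Noise in the preliminary feedback acts as a bounded matched disturbance. Apply \eqref{eq:linear} to each chain, noting that the proof of Theorem~\ref{thm:chain}-iii) also holds for $n=1$. We make no sharpness claim for nonlinear plants.
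\end{rem}

\subsection{Differentiators}

For differentiators, the lower and upper bounds agree including their constants.

\begin{thm}\label{thm:diff}
Let $\rho$ be an envelope, and for $i=1,\dots,n$ set
\[
\ell_i=(i-1)!\,\liminf_{t\to T^-}\frac{\rho(t)}{(T-t)^{i-1}}\in[0,\infty].
\]
\begin{enumerate}
\item For every differentiator with an absolute deadline at $T$ and every $\z(0)$, there is a spline noise within $\rho$ such that $\limsup|x_i(t)|\ge\ell_i$ for all $i$.
\item There is a differentiator, depending only on $n,T,\rho$, that has an absolute deadline for every bounded $d$ and achieves $\limsup|x_i(t)|\le\ell_i$ for all $i$, all $\z(0)$, all bounded $d$ and all noises within $\rho$.
\end{enumerate}
\end{thm}

\begin{rem}
Splines are locally Lipschitz, so item i) with constant $\rho$ contains the divergence result of \citet[Theorem 2-i)]{Aldana2023} for bounded $d$. Note that differentiation is governed by the \emph{lower} limit of $\rho/\tau^{n-1}$, and control by its \emph{upper} limit. A differentiator can wait for instants at which the sensor is accurate. A controller must also move the plant in the time that remains.
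\end{rem}

\section{Discussion}

Common remedies for noise sensitivity include filters, deadzones, saturation, sampling and switching. Theorems~\ref{thm:chain}--\ref{thm:diff} apply to the modified algorithm as a whole. Hence, for the plants considered here, no such remedy can tolerate more noise than the theorems allow while keeping the absolute deadline. Remedies that stop the algorithm early or bound its gains, and thereby give up the absolute deadline, are outside the scope of the theorems.

The noises constructed above depend on the algorithm. For linear feedback, an ordinary random noise already causes divergence.

\begin{prop}\label{prop:brownian}
Suppose that $u=\mathbf k(t)^T\y$, with $\mathbf k$ continuous on $[0,T)$, has an absolute deadline for \eqref{eq:chain}. Let $\bet=\epsilon W\e_1$, where $\epsilon>0$ and $W$ is a standard Brownian motion. For every deterministic initial state and every $\beta<1/2$, almost surely $\limsup\tau^\beta|x_2(t)|=\infty$.
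\end{prop}

\section{Illustrative examples}\label{sec:examples}

\textbf{An exceptional initial state.}
Consider \eqref{eq:chain} with $d=0$ and an envelope $\rho\to0$. Let $t_k=T(1-2^{-k})$. Apply $u=0$ until the first $t_k$ with $\|\y(t_k)\|>\rho(t_k)$, and apply \eqref{eq:linear} from then on. Suppose the noise vanishes near $T$. If the switch occurs, then $\x\to\mathbf 0$ by Theorem~\ref{thm:chain}-iii). If it does not, then $e^{\A t_k}\x(0)\to\mathbf 0$, so $\x\equiv\mathbf 0$. Thus the controller has an absolute deadline. From $\x(0)=\mathbf 0$, no noise within $\rho$ triggers the switch, and the state stays at zero. Therefore ``almost every'' cannot be replaced by ``every'' in Theorem~\ref{thm:chain}-i) or Theorem~\ref{thm:nonlinear}-ii).

\medskip\noindent\textbf{A uniformly stable differentiator.}
The origin is uniformly Lyapunov stable on $[0,T)$ if for every $\epsilon>0$ there is $\delta>0$ such that $\|\x(s)\|\le\delta$ implies $\|\x(t)\|\le\epsilon$ whenever $0\le s\le t<T$. \citet{Aldana2023} proved that this fails for their controllers, and noted that their proof does not give the same for differentiators. In fact the property can hold. With $T=1$ and $d=0$, consider the following instance of \eqref{eq:injection} without noise:
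\[
\dot x_1=x_2-(\tau^{-2}+2\tau^{-1})x_1,\qquad \dot x_2=-\tau^{-1}\tanh(x_1/\tau^2).
\]
Put $q=x_1/\tau^2-x_2$, and let a prime denote differentiation with respect to $\theta=-\ln\tau$. Then
\[
q'=-e^\theta q+\tanh(x_2+q),\qquad |x_2|'\le-\tanh|x_2|+2\min\{1,|q|\}.
\]
For a solution starting at $\theta_0\ge0$, variation of constants gives
\[
|q(\theta)|\le|q(\theta_0)|\exp\big(-e^{\theta_0}(\theta-\theta_0)\big)+\int_{\theta_0}^\theta\exp\big(-e^{\sigma}(\theta-\sigma)\big)\,d\sigma .
\]
Hence
\[
I:=\int_{\theta_0}^\infty\min\{1,|q|\}\,d\theta\le e^{-\theta_0}\big(2+\ln\max\{1,|q(\theta_0)|\}\big).
\]
It follows that $\tanh|x_2|$ is integrable in $\theta$. Since $|x_2'|\le1$, we get $x_2\to0$, and the first equation then gives $x_1\to0$. So the system has an absolute deadline.

If the initial norm is at most $\delta\le1$, then $|q(\theta_0)|\le2e^{2\theta_0}$ and $I\le(3+2\theta_0)e^{-\theta_0}$. Moreover, $|x_2|\le\delta+2I$ and $|x_1|\le2\delta+2I$ at all later times. This proves the required estimate for all initial times beyond some $s_0<1$ that depends on $\epsilon$. Earlier initial times are covered by Gronwall's inequality on $[0,s_0]$. The origin is thus uniformly Lyapunov stable. By Theorem~\ref{thm:diff}, the differentiator nevertheless diverges under arbitrarily small noise.

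\section{Conclusion}

For integrator chains and differentiators with an absolute deadline, we characterized the nonincreasing noise envelopes that some causal algorithm can tolerate. We also found the achievable growth rates for chains and the optimal terminal error for differentiators. Divergence extends to the underactuated nonlinear plants of Assumption~\ref{ass:plant}. Two questions remain open: the best constant in \eqref{eq:lower}, and the exact noise threshold of a given nonlinear plant.

\appendix
\section{Appendix}

\subsection{A covering lemma}

In the applications below, $U(P)$ is the set of initial states that are compatible with the record $P$ and the envelope. The set $U_k(P)$ consists of those for which a large error has occurred after time $T-1/k$.

\begin{lemma}\label{lem:cover}
Let $\mathcal P$ be a set of records containing the empty record $P_0$. For $P\in\mathcal P$ and $k\ge1$, let $U_k(P)\subset U(P)$ be open subsets of $\RR^N$, with $U(P_0)=\RR^N$. Define
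\[
E_k(P)=U(P)\setminus\bigcup_{Q\in\mathcal P,\ Q\succeq P}U_k(Q).
\]
Then, for every $\bxi$ outside some union of countably many sets $E_k(P)$, there are records $P_0\preceq P_1\preceq\cdots$ in $\mathcal P$ with $\bxi\in U_k(P_k)$ for all $k\ge1$.
\end{lemma}

\begin{proof}
Every family of open sets in $\RR^N$ has a countable subfamily with the same union. So, for each $k$ and $P$, choose a countable set $\mathcal Q_k(P)$ of extensions of $P$ that gives the same union as in the definition of $E_k(P)$. Put $\mathcal P_0=\{P_0\}$ and $\mathcal P_k=\bigcup_{P\in\mathcal P_{k-1}}\mathcal Q_k(P)$. These sets are countable. Let $\bxi$ lie in no $E_k(P)$ with $k\ge1$ and $P\in\mathcal P_{k-1}$. If $P_{k-1}\in\mathcal P_{k-1}$ and $\bxi\in U(P_{k-1})$, then some $P_k\in\mathcal Q_k(P_{k-1})$ satisfies $\bxi\in U_k(P_k)\subset U(P_k)$. The claim follows by induction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:chain}}

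\textbf{Item i):}
If $\Lambda=0$, take zero noise. Otherwise $\Gamma$ is finite and continuous, and it tends to zero. Choose $M_k\in(0,\Lambda)$ with $M_k\to\Lambda$.

For a record $P=(\y,u)$ of length $s$, let $\x^{P,c}$ be the trajectory with input $u$ and $x_1(0)=c$. Then $\x^{P,c}=\x^{P,0}+c\,\e_1$. In particular, $x_i$ does not depend on $c$. Let $\mathcal P$ consist of the records of the controller for which $\y=\x^{P,0}+w\e_1$ with a step function $w$. Together with $\x^{P,c}$, such a record is a solution with noise $(w-c)\e_1$. Define
\[
U(P)=\Big\{c\in\RR:\ \sup_{t<s}\frac{|w(t)-c|}{\rho(t)}<1\Big\},\qquad U(P_0)=\RR .
\]
This set is open because $\rho\ge\rho(s)>0$ on $[0,s)$. Set $U_k(P)=U(P)$ if $|x_i|>M_kg$ on a set of positive measure of times in $[0,s)$ later than $T-1/k$. Otherwise set $U_k(P)=\emptyset$.

The union of a sequence of records given by Lemma~\ref{lem:cover} is a solution on $[0,T)$ from $c$. Its noise is piecewise constant and within $\rho$, and it satisfies \eqref{eq:lower}. It remains to bound the size of $E=E_k(P)$. We claim that, for $\max\{s,T-1/k\}\le t<T$ and $c,c'\in E$,
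\begin{equation}\label{eq:gap}
|c-c'|<2\rho(t)\quad\Longrightarrow\quad|c-c'|\le2M_k\Gamma(t).
\end{equation}

To prove this, regard $P$ as a solution starting from the midpoint $(c+c')/2$, and continue it without noise up to time $t$. The resulting record $P'\in\mathcal P$ has $w=(c+c')/2$ on $[s,t)$. Since $\rho$ is nonincreasing, both $c$ and $c'$ belong to $U(P')$.

Now apply Definition~\ref{def:deadline} to $P'$ twice, once as a solution from $c$ and once as a solution from $c'$. This gives trajectories $\x$ and $\x'$ that tend to zero. Every record $Q\succeq P'$ obtained by restricting the first solution has $c\in U(Q)$. Since $c\in E$, we have $U_k(Q)=\emptyset$. Hence $|x_i|\le M_kg$ almost everywhere on $[t,T)$, and the same holds for $x_i'$.

The two inputs agree before $t$, so $\x(t)-\x'(t)=(c-c')\e_1$. Taylor's formula gives
\[
x_1(t')-x_1'(t')=c-c'+\int_t^{t'}\frac{(t'-\sigma)^{i-2}}{(i-2)!}\big(x_i(\sigma)-x_i'(\sigma)\big)\,d\sigma .
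\]
The integral is at most $2M_k\Gamma(t)$ in absolute value, and the left side tends to zero as $t'\to T^-$. This proves \eqref{eq:gap}.

There are times $t$ arbitrarily close to $T$ with $M_k\Gamma(t)<\rho(t)$. By \eqref{eq:gap}, the difference set $E-E$ misses the nonempty intervals $(2M_k\Gamma(t),2\rho(t))$, whose left endpoints tend to zero. Steinhaus' theorem states that the difference set of a measurable subset of $\RR$ with positive measure contains a neighborhood of zero \citep{Steinhaus1920}. As $E$ is a Borel set, it has measure zero. Lemma~\ref{lem:cover} gives the first assertion.

Suppose next that $\rho/\Gamma\to\Lambda$, and choose $M\in(M_k,\Lambda)$. Then $M\Gamma<\rho$ near $T$. Every sufficiently small positive number equals $2M\Gamma(t)$ for some $t$ near $T$, and by \eqref{eq:gap} it does not belong to $E-E$. So $E$ is discrete, and hence countable.

Finally, suppose that $\rho_0=\inf\rho>0$. Then $\Lambda=\infty$, both for $\rho$ and for the constant envelope $\rho_0/2$. Given $c$, choose $c'$ with $|c-c'|\le\rho_0/2$ that is not exceptional for the latter envelope. Translate the solution obtained for $c'$ by $(c-c')\e_1$, keeping its measurement and input. The new solution starts from $c$, has the same $x_i$, and has noise bounded by $\rho_0$.

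\medskip\noindent\textbf{Item ii):}
Below, $C$ denotes constants that are independent of $k$ but may depend on the solution. For $k\ge0$, put
\[
\tau_k=2^{-k}T,\quad t_k=T-\tau_k,\quad a_k=\tau_k^{i-1}g(t_k),\quad S_k=\sum_{l\ge k}a_l,\quad |\q|_k=\max_{j}\tau_k^{j-1}|q_j| .
\]
We have $|\q|_{k+1}\le|\q|_k\le C\|\q\|$. Since $g$ is nondecreasing and $i\le n+1$,
\begin{equation}\label{eq:aS}
a_{k+1}\ge2^{-n}a_k,\qquad S_{k+1}\ge2^{-n}S_k,\qquad \tau_k^n\le Ca_k,\qquad \Gamma(t_k)\le2^{i-1}S_k .
\end{equation}

\emph{The controller.} By invertibility of the Gram matrix, there are polynomials $\psi_1,\dots,\psi_n$ with $\int_{1/2}^1\frac{\sigma^{n-j}}{(n-j)!}\psi_l(\sigma)\,d\sigma$ equal to $1$ for $j=l$ and to $0$ otherwise, where $1\le j,l\le n$. At time $t_k$, compute
\[
\q_k=e^{\A\tau_k}\y(t_k),\qquad \lambda_k=\min\Big\{1,\ \frac{a_k}{|\q_k|_k}+\frac{3a_k}{S_k}\Big\}.
\]
On $[t_k,t_{k+1})$, apply
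\[
u(t)=-\lambda_k\tau_k^{-n}\sum_{l=1}^n\tau_k^{l-1}(\q_k)_l\,\psi_l(\tau/\tau_k).
\]
On this interval,
\begin{equation}\label{eq:ubound}
|u|\le C\tau_k^{-n}\lambda_k|\q_k|_k .
\end{equation}
Let $\p(t)=e^{\A\tau}\x(t)$, $\p_k=\p(t_k)$ and $m_k=|\p_k|_k$. Then $\dot p_j=\frac{\tau^{n-j}}{(n-j)!}(u+d)$. So the input changes $\p$ by exactly $-\lambda_k\q_k$ over the interval, and
\begin{equation}\label{eq:rec}
\p_{k+1}=(1-\lambda_k)\p_k-\lambda_k\bm\nu_k+\bm\delta_k,\qquad \bm\nu_k=e^{\A\tau_k}\bet(t_k).
\end{equation}
The contribution $\bm\delta_k$ of the disturbance satisfies $|\bm\delta_k|_k\le C\tau_k^n$ and $\|\bm\delta_k\|\le C\tau_k$. In particular, $\|\p_{k+1}\|\le\max\{\|\p_k\|,\|\bm\nu_k\|\}+C\tau_k$. Hence the samples $\x(t_k)$ are bounded under every bounded noise.

\emph{The deadline.} Let the noise vanish near $T$, so that $\q_k=\p_k$ for large $k$. We show that $\lambda_k=1$ for all large $k$. If $g$ is bounded, this holds because $a_k/S_k\to1-2^{1-i}\ge1/2$.

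If $g$ is unbounded, then $\tau_k^n/a_k\to0$, so $|\bm\delta_k|_k\le2^{-n}a_k$ for large $k$. For such $k$, the equality $\lambda_k=1$ implies $m_{k+1}\le a_{k+1}$, and hence $\lambda_{k+1}=1$. It therefore suffices to exclude that $\lambda_k<1$ for all large $k$. In that case \eqref{eq:rec} gives
\[
m_{k+1}\le(1-a_k/S_k)\,m_k-a_k/2 .
\]
If $S_0=\infty$, summation contradicts $m_k\ge0$. If $S_0<\infty$, division by $S_{k+1}$ gives
\[
\frac{m_{k+1}}{S_{k+1}}\le\frac{m_k}{S_k}-\frac{a_k}{2S_{k+1}}\le\frac{m_k}{S_k}-\frac12\ln\frac{S_k}{S_{k+1}} .
\]
Since $S_k\to0$, summation again gives a contradiction.

Thus $\p_{k+1}=\bm\delta_k$ for large $k$. Consequently $\p_k\to\mathbf 0$ and $m_k\le C\tau_k^n$, so $u$ is bounded by \eqref{eq:ubound}. It follows that $\x(t)\to\mathbf 0$.

\emph{The growth bound.} Let $\Lambda<\infty$ and let the noise be within $\rho$. We show that
\begin{equation}\label{eq:move}
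\lambda_k|\q_k|_k\le Ca_k .
\end{equation}
By definition, $\lambda_k|\q_k|_k\le a_k(1+3|\q_k|_k/S_k)$, which settles the case $S_0=\infty$. If $S_0<\infty$, then \eqref{eq:aS} and $\Lambda<\infty$ give a constant $C_1>0$ with $|\bm\nu_k|_k\le C_1S_k$ and $|\bm\delta_k|_k\le C_1a_k$ for all $k$. Let $L=\max\{m_0/S_0,\,2^{n+1}C_1\}$. We prove $m_k\le LS_k$ by induction, using \eqref{eq:rec}. If $\lambda_k=1$, then $m_{k+1}\le2C_1S_k\le LS_{k+1}$. Otherwise $\lambda_k\ge3a_k/S_k$, and
\[
m_{k+1}\le LS_k-\lambda_k(L-C_1)S_k+C_1a_k\le LS_k-(3L-4C_1)a_k\le LS_k-La_k=LS_{k+1}.
\]
Hence $|\q_k|_k\le(L+C_1)S_k$, which proves \eqref{eq:move}.

By \eqref{eq:ubound} and \eqref{eq:move}, $|u+d|\le C\tau_k^{i-1-n}g(t_k)$ on $[t_k,t_{k+1})$. This is the claim for $i=n+1$. For $i\le n$, variation of constants on the same interval gives
\[
|x_i(t)|\le C\|\x(t_k)\|+\tau_k^{n-i+1}\cdot C\tau_k^{i-1-n}g(t_k)\le Cg(t).
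\]

\medskip\noindent\textbf{Item iii):}
Let $\zeta_j=\tau^{j-1}x_j$ and $\theta=-\ln\tau$. Under \eqref{eq:linear},
\[
\frac{d\bm\zeta}{d\theta}=\mathbf H\bm\zeta+\e_n\Big(\tau^nd-\sum_j\kappa_j\tau^{j-1}\eta_j\Big),\qquad
\mathbf H=\A-\operatorname{diag}(0,\dots,n-1)-\e_n\bm\kappa^T .
\]
The pair $(\A-\operatorname{diag}(0,\dots,n-1),\e_n)$ is controllable. So $\bm\kappa$ can be chosen with $\|e^{\mathbf H\theta}\|\le Ce^{-(n+1)\theta}$ for $\theta\ge0$. If $\bet=O(\tau^\alpha)$ with $0\le\alpha\le n$, then the forcing term is $O(e^{-\alpha\theta})$, and so is $\bm\zeta$. The same holds with $o$ when $\alpha<n$. This gives the bounds on $x_1,\dots,x_n$. The bound on $x_{n+1}$ follows from $u=-\tau^{-n}\sum_j\kappa_j(\zeta_j+\tau^{j-1}\eta_j)$. The case $\alpha=n$ gives the absolute deadline. \qed

\subsection{Proof of Theorem \ref{thm:nonlinear}}

We first obtain an estimate that does not depend on the input. Removing the input by a change of coordinates is a classical device \citep{Sussmann1978}. If $\x$ and $\x'$ are trajectories with the same input, then
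\[
\frac{d}{dt}\big(\bm\Psi(\x)-\bm\Psi(\x')\big)=D\bm\Psi(\x)\f(t,\x)-D\bm\Psi(\x')\f(t,\x').
\]
On $\mathcal B_R$, the map $\bm\Psi$ is bi-Lipschitz and $D\bm\Psi\,\f$ is Lipschitz, uniformly in $t$. Gronwall's inequality, applied in both time directions, gives a constant $K_R\ge1$ such that
\begin{equation}\label{eq:gronwall}
K_R^{-1}\|\x(0)-\x'(0)\|\le\|\x(t)-\x'(t)\|\le K_R\|\x(0)-\x'(0)\|
\end{equation}
whenever both trajectories stay in $\mathcal B_R$ on $[0,t]$. A first-exit argument gives the following consequence. If one trajectory stays in $\mathcal B_{R-1}$ on $[0,t]$ and the initial states are less than $1/K_R$ apart, then the other exists on $[0,t]$ and \eqref{eq:gronwall} holds there.

\begin{lemma}\label{lem:volume}
Suppose that \eqref{eq:reldeg} holds. Let $\x^*$ be a trajectory on $[0,T)$ with initial state $\bxi$ and input $\uu^*$, which stays in $\mathcal B_{R-2}$ and tends to zero. For $\delta\in(0,1)$ and $t<T$, let $Z(\delta,t)$ be the set of $\bxi'$ with $\|\bxi'-\bxi\|<\delta/K_R$ from which some trajectory uses the input $\uu^*$ on $[0,t)$, stays in $\mathcal B_R$ on $[t,T)$, and tends to zero. There is a constant $C$ such that, for all sufficiently small $\delta$ and $T-t$, the outer measure of $Z(\delta,t)$ is at most $C\delta^{n-1}(T-t)^{r-1}$.
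\end{lemma}

\begin{proof}
Let $\x'$ be such a trajectory. By \eqref{eq:reldeg}, the functions $h_j(\x')$, $j\le r-1$, are the successive derivatives of $h_1(\x')$, and they all tend to zero. On $[t,T)$, the derivative of the last one is bounded by a constant $C_R$ that depends only on $R$ and the plant. Integrating backward from $T$ gives $|h_1(\x'(t))|\le C_R(T-t)^{r-1}$.

By \eqref{eq:gronwall}, $\x'(t)$ lies in the ball of radius $\delta$ about $\x^*(t)$. For small $\delta$ and $T-t$, this ball is contained in a fixed ball about the origin on which some partial derivative of $h_1$ is bounded away from zero. By Fubini's theorem, the possible points $\x'(t)$ lie in a set of measure at most $C\delta^{n-1}(T-t)^{r-1}$. Finally, the map $\x'(t)\mapsto\bxi'$ is $K_R$-Lipschitz by \eqref{eq:gronwall}, so it increases outer measure by a factor of at most $K_R^n$.
\end{proof}

\noindent\textbf{Item i):}
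Take a solution on $[0,s]$ from $\bxi$, and let $\epsilon\in(0,1)$ and $M>0$. We extend this solution, using piecewise continuous noise of norm at most $\epsilon$, so that $\|\x(t')\|>M$ at some time $t'>T-\epsilon$.

Let $(\x^*,\uu^*)$ be a noise-free continuation that tends to zero. Choose $R\ge M+2$ such that $\x^*$ stays in $\mathcal B_{R-2}$. Apply Lemma~\ref{lem:volume} with $r=2$ and a fixed small $\delta\le\epsilon$. For $t>\max\{s,T-\epsilon\}$ close enough to $T$, there is $\bxi'\notin Z(\delta,t)$ with $\|\bxi'-\bxi\|<\delta/K_R$.

The trajectory $\x'$ from $\bxi'$ with input $\uu^*$ has norm less than $R-1$ on $[0,t]$. Together with the record of $\x^*$ up to time $t$, it is a solution. Continue it without noise so that it tends to zero. Since $\bxi'\notin Z(\delta,t)$, it must leave $\mathcal B_R$. Let $t'>t$ be the first time with $\|\x'(t')\|=R-1$.

By \eqref{eq:gronwall}, the trajectory $\x$ from $\bxi$ with the same input as $\x'$ exists on $[0,t']$ and stays within $\delta$ of $\x'$. Together with the record of $\x'$, it extends the given solution. Its noise is zero on $[s,t)$ and equals $\x'-\x$ on $[t,t')$. Moreover, $\|\x(t')\|\ge R-1-\delta>M$.

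Starting from $s=0$, repeat this step with $M=k$ and $\epsilon=\min\{\bar\eta,1\}/(k+1)$ for $k=1,2,\dots$. This proves the item.

\medskip\noindent\textbf{Item ii):}
Let $\mathcal P$ consist of the records of the controller with piecewise continuous $\y$. For $P\in\mathcal P$ of length $s$, let $U(P)$ be the set of initial states whose trajectory $\x$ under the input of $P$ exists on $[0,s]$ and satisfies $\sup_{t<s}\|\y(t)-\x(t)\|/\rho(t)<1$. Let $U_k(P)$ be the subset for which also $\|\x(t)\|>k$ at some $t\le s$ with $t>T-1/k$. Both sets are open by \eqref{eq:gronwall}. By Lemma~\ref{lem:cover}, it suffices to show that each Borel set $E=E_k(P)$ has measure zero.

Suppose otherwise, and let $\bxi\in E$ be a Lebesgue density point of $E$. Continue $P$, as a solution from $\bxi$, without noise so that it tends to zero. Call the result $(\x^*,\uu^*)$, and choose $R\ge k$ such that $\x^*$ stays in $\mathcal B_{R-2}$. Take $t_j\to T$ with $\rho(t_j)/(T-t_j)^{r-1}\to\infty$, and set $\delta_j=\frac12\min\{\rho(t_j),\sqrt{T-t_j}\}$. Since $r\ge2$,
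\begin{equation}\label{eq:deltaj}
\delta_j\to0,\qquad (T-t_j)^{r-1}/\delta_j\to0 .
\end{equation}

Let $j$ be large, and let $\bxi'\in E$ satisfy $\|\bxi'-\bxi\|<\delta_j/K_R$. Let $P'$ be the record of $\x^*$ up to time $t_j$. Then $\bxi'\in U(P')$. Indeed, the required inequality holds on $[0,s)$ because $\bxi'\in U(P)$. It holds on $[s,t_j)$ by \eqref{eq:gronwall}, because there $\y=\x^*$ and $\rho\ge2\delta_j$.

Continue $P'$, as a solution from $\bxi'$, without noise so that it tends to zero. Every record $Q\succeq P'$ obtained by restricting this solution has $\bxi'\in U(Q)$. Since $\bxi'\in E$, we have $\bxi'\notin U_k(Q)$. So the trajectory stays in $\mathcal B_k\subset\mathcal B_R$ on $[t_j,T)$, and $\bxi'\in Z(\delta_j,t_j)$.

By Lemma~\ref{lem:volume} and \eqref{eq:deltaj}, the part of $E$ in the ball of radius $\delta_j/K_R$ about $\bxi$ has measure $o(\delta_j^n)$ as $j\to\infty$. This contradicts the choice of $\bxi$.

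\medskip\noindent\textbf{Item iii):}
Choose a smooth function $\kappa\ge1$ with $\kappa(\sigma)\ge T\sup\{\|\f(t,\x)\|:t<T,\ \|\x\|\le\sigma+1\}$. Using a right inverse of $\B$, set $\B\uu=-\kappa(\|\y\|)\y/\tau$. If $\|\bet\|\le1$ and $\|\x\|\ge2$, then $\x^T\y\ge\|\x\|$, so
\[
\tfrac{d}{dt}\|\x\|\le\|\f(t,\x)\|-\kappa(\|\y\|)/T\le0 .
\]
Thus solutions are bounded, from any initial time and state. Without noise, it follows that $\frac{d}{dt}\|\x\|\le C-\|\x\|/\tau$. Hence $\|\x\|=O(\tau\ln(1/\tau))$, which gives the absolute deadline. \qed

\subsection{Proof of Theorem \ref{thm:diff}}

\textbf{Item i):}
Suppose that a spline noise within $\rho$ has been defined on $[0,s]$ and vanishes at $s$. Let $0<c<\ell_i$, and put $\pi(t)=c(t-T)^{i-1}/(i-1)!$. Choose $s'\in(s,T)$ such that $|\pi|\le\rho$ on $[s',T)$. Continue the noise linearly from $0$ at $s$ to $\pi(s')$ at $s'$, and set it equal to $\pi$ afterwards. This noise is within $\rho$, because $\rho$ is nonincreasing.

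The same measurement is produced by the signal $z_1+\pi$, which has the same $d$, together with the spline noise $\eta_1-\pi$, which vanishes near $T$. By Definition~\ref{def:diff}, $\hat z_i-(z_i+c)\to0$, that is, $x_i\to-c$. So, given $\epsilon>0$, there is $t'>\max\{s',T-\epsilon\}$ with $|x_i(t')|>c-\epsilon$.

Keep the noise up to $t'$. Then return it to zero along $\eta_1=\pi(t')(1-n\sigma)$, where $\sigma=(t-t')/(T-t')\in[0,1/n]$. Since $1-n\sigma\le(1-\sigma)^{i-1}$, we have $|\eta_1|\le|\pi|\le\rho$ on this piece, which ends before $T$. By causality, $\x(t')$ is unaffected by this and all later changes.

Repeat the step, cycling through the indices $i$ with $\ell_i>0$, and letting $c\to\ell_i$ and $\epsilon\to0$. If there are no such indices, take zero noise.

\medskip\noindent\textbf{Item ii):}
Treat each $i$ separately. Choose increasing times $s_k=T-\sigma_k$ with
\[
\sigma_{k+1}/\sigma_k\to0,\qquad (i-1)!\,\rho(s_k)/\sigma_k^{i-1}\to\ell_i .
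\]
For $t\in[s_{k+i-1},s_{k+i})$, define the estimate by the divided difference
\[
\hat z_i(t)=(i-1)!\sum_{j=0}^{i-1}\frac{y(s_{k+j})}{\prod_{0\le l<i,\ l\ne j}(s_{k+j}-s_{k+l})},
\]
and set it to zero before the first such interval. This map is causal.

By the mean value theorem for divided differences, the contribution of $z_1$ equals the value of $z_i$ at some point of $[s_k,T)$. Since $d$ is bounded, $z_i$ has a limit at $T$. So this contribution differs from $z_i(t)$ by $o(1)$, which proves the absolute deadline.

Now let $\ell_i<\infty$. The $j$-th denominator has absolute value $(1+o(1))\,\sigma_{k+j}^{i-1-j}\prod_{l<j}\sigma_{k+l}$. Hence the $j$-th noise term is at most
\[
(\ell_i+o(1))\prod_{l<j}\frac{\sigma_{k+j}}{\sigma_{k+l}} .
\]
This tends to $\ell_i$ for $j=0$ and to zero for $j\ge1$. \qed

\subsection{Proof of Proposition \ref{prop:brownian}}

Let $\bm\Phi(t,s)$ be the transition matrix of $\A+\e_n\mathbf k^T$. Subtracting noise-free solutions shows that $\bm\Phi(t,0)\to\mathbf 0$, and hence $\bm\Phi(t,s)\to\mathbf 0$ for each $s$. Since $\partial_t\Phi_{11}=\Phi_{21}$ and $\Phi_{11}(s,s)=1$,
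\begin{equation}\label{eq:Phi}
\int_s^T|\Phi_{21}(t,s)|\,dt\ge1 .
\end{equation}
As $\A\e_1=\mathbf 0$, the measurement satisfies $\mathrm d\y=((\A+\e_n\mathbf k^T)\y+\e_nd)\,\mathrm dt+\epsilon\e_1\,\mathrm dW$. So $x_2(t)=y_2(t)$ is Gaussian with variance $\epsilon^2V(t)$, where $V(t)=\int_0^t\Phi_{21}(t,s)^2ds$.

Integrate \eqref{eq:Phi} over $s\in(T-\delta,T)$, exchange the integrals, and apply the Cauchy--Schwarz inequality. This gives $\int_{T-\delta}^T\sqrt{V(t)}\,dt\ge\sqrt\delta$ for all $\delta\in(0,T)$. For $\beta<1/2$, it follows that $\tau^{2\beta}V(t)\to\infty$ along some sequence $t_j\to T$. A Gaussian variable with standard deviation $\sigma$ lies in $[-M,M]$ with probability at most $M/\sigma$. Hence, for every $M$, the event that $(T-t_j)^\beta|x_2(t_j)|\le M$ for all large $j$ has probability zero by Fatou's lemma. \qed

\end{document}
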